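\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{as}{Condition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Var}{\operatorname{Var}}

\title{Unknown Transformations Are Not Free: The Minimax Risk of Clustering Two-Component Latent Semiparametric Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
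In the latent semiparametric mixture model, $n$ observations of $p$ features follow a Gaussian mixture with common covariance after unknown increasing transformations of the features. It has been claimed that, when the discriminant vectors are $s$-sparse, learning the transformations leaves the order of the excess clustering risk unchanged. We show that it has a polynomial cost, and we determine that cost for two clusters. Assume that the weights, the covariance spectrum and the separation are bounded above and below, and that a feature carrying nearly all of the discriminant vector has a non-negligible correlation with some other feature. For $2\le s\le p^{1-\kappa}$ with fixed $\kappa>0$, the minimax excess risk is then of order $\min\{1,\,n^{-1/3}+s\log(p)/n\}$. The new term comes from a cusp of the model at the mixtures whose Bayes rule uses a single feature. The rate is attained by a rank-based procedure that needs no initialization but is not computationally efficient. The lower bound $n^{-1/3}$ extends to every number of clusters and every fixed separation, and it persists under a consistent initialization. If the required correlation may be spread over many features, the risk is at least of order $\min\{1,p/n^2\}$, even for $s=1$.
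\end{abstract}

\section{Introduction}

Model-based clustering describes a heterogeneous population by a finite mixture, and Gaussian components lead to a simple rule with a sharp high-dimensional theory \citep{cai2019}. Raw measurements, however, are seldom Gaussian within clusters. In single-cell RNA sequencing, for example, the analyst must first choose a scale for the expression levels, and the clusters depend on that choice. \citet{zhang2026} remove the choice by giving every feature its own unknown increasing transformation. For their method, CESME, they state an excess-risk bound of order $s\log(np)/n$, which for $p\ge n$ is the rate available when the transformations are known. Experience with graphical models makes such a conclusion plausible.

A two-dimensional example shows why clustering is different. Let $z\in\{0,1\}$ be the label, let the latent feature $Y_1$ be a Gaussian mixture, and let $Y_2$ be a nonzero multiple of $Y_1$ plus independent Gaussian noise. The Bayes rule thresholds $Y_1$, and we call $Y_1$ a \emph{marker}, by analogy with a marker gene. Compare the two perturbations
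\[
Y_1+tz\qquad\text{and}\qquad Y_1+t\,\p(z=1\mid Y_1).
\]
The first gives a new Gaussian mixture, whose Bayes boundary is tilted by an angle of order $t$. The second is only a monotone change of scale. Their difference has conditional mean zero given $(Y_1,Y_2)$. It therefore affects the distribution at order $t^2$, and the sign of $t$ appears only at order $t^3$. With $n$ observations the sign cannot be found when $|t|\ll n^{-1/6}$, and a wrong sign costs an excess risk of order $t^2$. We turn this observation into a lower bound. We also prove that, for two clusters and under the conditions below, nothing worse happens in any dimension.

\subsection{Formulation and contributions}

Let $z\sim\mathrm{Bernoulli}(\lambda)$ and $\xi\sim\mathcal N(0,\Sigma)$ be independent, and put
\begin{equation}\label{model}
Y=(z-\lambda)\delta+\xi,\qquad X_j=h_j(Y_j),\quad j=1,\dots,p,
\end{equation}
where $h_1,\dots,h_p$ are unknown and strictly increasing. We observe $n$ independent copies of $X$. Locations and scales can be absorbed into $h$, so it is no restriction that $Y$ is centered and that $\Sigma$ has unit diagonal, as we assume throughout. Write $\theta=(\lambda,\delta,\Sigma)$. \emph{Relabeling} replaces $\theta$ by $(1-\lambda,-\delta,\Sigma)$ and preserves the law of $Y$.

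With the discriminant vector $\gamma=\Sigma^{-1}\delta$, the posterior log odds are
\begin{equation}\label{eta}
\eta_\theta(y)=\gamma^\top\{y-(1/2-\lambda)\delta\}+\log\{\lambda/(1-\lambda)\},
\end{equation}
and the Bayes rule is $G_{\rm opt}(X)=\I\{\eta_\theta(Y)>0\}$. As in \citet{cai2019} and \citet{zhang2026}, a rule $G$ is assessed on a new observation by
\[
\cE(G)=\min_{\Pi}\p\{\Pi(G(X))\ne z\}-\p\{G_{\rm opt}(X)\ne z\},
\]
where $\Pi$ runs over the permutations of the labels.

Our main result, Theorem~\ref{thm:main}, concerns the usual class of $s$-sparse mixtures with bounded parameters (Condition~\ref{c1}). We add one requirement, that a feature which is nearly a marker has a correlated partner (Condition~\ref{c2}). Some such requirement is needed for identifiability. On this class, for $2\le s\le p^{1-\kappa}$,
\begin{equation}\label{rate}
\inf_{\wh G}\sup_{\theta,h}\E\,\cE(\wh G)\asymp\min\Big\{1,\ n^{-1/3}+\frac{s\log p}{n}\Big\}.
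\end{equation}
The first term is absent when $h$ is known. It dominates throughout the sparsity range $s\le\sqrt{n/\log p}$ considered by \citet{zhang2026}, provided $\log p\le n^{1/3}$. In that range the transformations, and not the dimension, determine the minimax risk. Markers are the only cause of the loss: away from them, the same procedure attains the Gaussian rate up to logarithmic factors.

Two further lower bounds describe the reach of the phenomenon. Theorem~\ref{thm:local} gives $n^{-1/3}$ near every marker model in which the marker is correlated with another feature, for any number of clusters and any fixed separation. Theorem~\ref{thm:dense} shows that many weak partners cannot replace one strong partner. In that case no procedure is uniformly consistent unless $n\gg\sqrt p$.

The upper bound rests on two findings. First, the bivariate copulas of the model have an exact cusp $(t^2,t^3)$ at marker models, and no other singularity where the two features are dependent and the clusters are distinct. Second, the problem in $p$ dimensions reduces to boundedly many bivariate problems, with constants free of $p$ and $s$. The cube root is then applied to an error of size $n^{-1/2}$ and not to $\sqrt{s\log(p)/n}$, which explains the additive form of \eqref{rate}.

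\subsection{Related works}

The closest works are \citet{zhang2026}, from which we take the model and the question, and \citet{cai2019}, who obtained the rate $s\log(p)/n$ for sparse Gaussian mixtures. For graphical models, rank-based estimators attain Gaussian rates under unknown transformations \citep{liu2012,xue2012}. The supervised counterpart of \eqref{model} was studied by \citet{mai2015}.

The copula of \eqref{model} is the Gaussian mixture copula \citep{tewari2011,li2011}. Its invariance under changes of location and scale, and further failures of identifiability, are discussed by \citet{bilgrau2016} and \citet{kasa2020}. We are not aware of earlier work on singular information at its identifiable points.

Slow rates under singular information are well documented elsewhere. \citet{rotnitzky2000} analyzed parametric models in which the sign of a parameter is visible only in a higher derivative of the likelihood, which is the mechanism at work here. In finite mixtures, slow rates arise when components merge \citep{heinrich2018,nguyen2026} or when the derivatives of the kernel are linearly dependent \citep{ho2019}. In our problem the components stay apart and the latent mixture is regular, so the singularity is created by the transformations. Our proofs borrow the dependence function $\partial_1\partial_2\log f$ from \citet{holland1987}, and the idea of learning a mixture from nearby one-dimensional projections from \citet{kalai2010}.

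\subsection{Organization of the paper}

Section~\ref{sec:alg} describes the procedure. Section~\ref{sec:theory} states the conditions and the theorems, and Section~\ref{sec:disc} discusses their limits. All proofs are in Appendices~\ref{app:two}--\ref{app:lower}.

\section{A two-stage algorithm and the clustering rule}\label{sec:alg}

\subsection{Latent transformations via mixture quantiles}

Let $F_{\lambda,d}$ be the distribution function of $(z-\lambda)d+\mathcal N(0,1)$, and let $q_{\lambda,d}=F_{\lambda,d}^{-1}$. The variable $U_j=F_{\lambda,\delta_j}(Y_j)$ is uniform, and it equals the distribution function of $X_j$ evaluated at $X_j$. Hence $U_j$ can be approximated by a rank, and the latent feature is $Y_j=q_{\lambda,\delta_j}(U_j)$.

The law of $U=(U_1,\dots,U_p)$ depends on $\theta$ only. We write $\cC^\theta_{jk}$ for the distribution function of $(U_j,U_k)$, and $\|\cdot\|_Q$ for the supremum norm on $Q=[1/4,3/4]^2$.

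\subsection{Minimum distance steps}

The procedure uses the parameter space $\Theta$ and the constant $L$ of Section~\ref{sec:cond}. Let $\cF$ consist of the functions
\[
u\mapsto\I(u_j\le x,\ u_k\le x')\exp\Big\{\mathrm i\sum\nolimits_{l=1}^p a_l\,q_{\lambda,d_l}(u_l)\Big\},
\]
where $j,k\le p$, $x,x'\in[0,1]$, $\|a\|_0\le3s$, $\|a\|_2\le1$, $\lambda\in[1/L,1-1/L]$ and $\|d\|_\infty\le L$. Put $\ve=\sqrt{s\log(np)/n}$, and let $A$ be a sufficiently large constant depending on $L$. A maximum over the empty set is zero.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Take three disjoint parts of the sample, each of size $n_0=\lfloor n/3\rfloor$. In each of the first two parts, let $\wh U_{ij}$ be the rank of $X_{ij}$ within feature $j$, divided by $n_0+1$.
\item From the first part, form
\[
\wh\Theta=\Big\{\theta'\in\Theta:\ \sup_{f\in\cF}\Big|n_0^{-1}\sum\nolimits_i f(\wh U_i)-\E_{\theta'}f(U)\Big|\le A\ve\Big\}.
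\]
If this set is empty, replace it by a fixed point of $\Theta$.
\item Pick $\check\theta\in\wh\Theta$ and select the pairs
\[
\wh\cP=\{(j,k):\ j\ne k,\ |\check\delta_j|\ge1/(4L^2),\ |\check\Sigma_{jk}|\ge1/(4L)\}.
\]
\item Let $\wh\cC_{jk}$ be the empirical distribution function of $(\wh U_{ij},\wh U_{ik})$ in the second part. Let $\wh\theta$ minimize $\max_{(j,k)\in\wh\cP}\|\wh\cC_{jk}-\cC_{jk}^{\theta'}\|_Q$ over $\theta'\in\wh\Theta$.
\item From the third part, put $\wh u_j(x)=(1+\#\{i:X_{ij}\le x\})/(n_0+2)$ and $\wh g_j=q_{\wh\lambda,\wh\delta_j}\circ\wh u_j$. Output $\wh G(x)=\I\{\eta_{\wh\theta}(\wh g(x))>0\}$.
\end{enumerate}
The set $\Theta$ is compact and both criteria are lower semicontinuous, so the minimizer exists and all choices can be made measurably.

\section{Statistical Analysis}\label{sec:theory}

\subsection{Conditions and parameter space}\label{sec:cond}

Fix $L\ge4$. Let $e_j$ be the $j$th coordinate vector, and let $\gamma_{-j}=\gamma-\gamma_je_j$.

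\begin{as}\label{c1}
The weight satisfies $1/L\le\lambda\le1-1/L$, the eigenvalues of $\Sigma$ lie in $[1/L,L]$, $1/L\le\|\delta\|_2\le L$, and $\|\gamma\|_0\le s$.
\end{as}

\begin{as}\label{c2}
For every $j$, $\ \|\gamma_{-j}\|_2+\max_{k\ne j}|\Sigma_{jk}|\ge1/L$.
\end{as}

Let $\Theta$ be the set of parameters satisfying both conditions. Nothing is assumed about $h$ beyond strict monotonicity. Neither $\delta$ nor $\Sigma^{-1}$ has to be sparse, and the separation does not have to be large.

Condition~\ref{c2} keeps the model away from a failure of identifiability. Its left side vanishes exactly when $\delta=\delta_je_j$ and $\Sigma e_j=e_j$. In that case $X_j$ is independent of the other features, and a suitable $h_j$ makes any weight $\lambda$ fit the same data.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$, and $C_\tau$ may also depend on $\tau$.

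\subsection{Guarantees on the estimation}

We measure the estimation error by
\[
\Delta(\theta,\wt\theta)=\min\Big[|\lambda-\wt\lambda|+\sup_{\|a\|_0\le2s,\ \|a\|_2\le1}\big\{|a^\top(\delta-\wt\delta)|+|a^\top(\Sigma-\wt\Sigma)a|\big\}\Big],
\]
where the minimum is over the two labelings of $\wt\theta$.

\begin{theorem}\label{thm:est}
Let $2\le s\le p$ and $n\ge6$. For every $\theta\in\Theta$ and every $h$,
\[
\E\,\Delta(\theta,\wh\theta)^2\le C\{n^{-1/3}+s\log(np)/n\}.
\]
If in addition $\min_j\|\gamma_{-j}\|_2\ge\tau>0$, then $\E\,\Delta(\theta,\wh\theta)^2\le C_\tau s\log(np)/n$.
\end{theorem}

\subsection{Clustering guarantees}

\begin{theorem}\label{thm:main}
Let $2\le s\le p$ and $n\ge6$. Then
\[
c\min\Big\{1,\,n^{-1/3}+\frac{s\log(ep/s)}n\Big\}\le\inf_{\wh G}\sup_{\theta\in\Theta,\,h}\E\,\cE(\wh G)\le C\min\Big\{1,\,n^{-1/3}+\frac{s\log p}n\Big\},
\]
where the infimum is over all procedures. Algorithm 1 attains the upper bound. If in addition $\min_j\|\gamma_{-j}\|_2\ge\tau>0$, the same algorithm satisfies $\E\,\cE(\wh G)\le C_\tau s(\log p+\log^2n)/n$.
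\end{theorem}

The two bounds match when $s\le p^{1-\kappa}$, which gives \eqref{rate}. They also match whenever $s\log p\le n^{2/3}$, and the rate is then $n^{-1/3}$. If $h$ were known, the risk over the same class would be at most $Cs\log(np)/n$; see the end of Appendix~\ref{app:upper}.

\subsection{Initialization, separation and weak partners}

The term $n^{-1/3}$ is local, and it is not special to two clusters.

\begin{theorem}\label{thm:local}
Let $K\ge2$. Fix positive weights $\lambda_1,\dots,\lambda_K$ summing to one, numbers $m_1<\dots<m_K$, and a nonsingular correlation matrix $\Sigma$ with $\Sigma e_1\ne e_1$. For $|t|\le1/2$, let $P_t$ be the model with
\[
\p(z=k)=\lambda_k,\qquad Y\mid z=k\ \sim\ \mathcal N\{m_k(\Sigma e_1+te_1),\Sigma\},
\]
and $X=(h_{1,t}(Y_1),Y_2,\dots,Y_p)$. There are constants $c,c',C>0$, depending on the fixed quantities, and strictly increasing analytic functions $h_{1,t}$ with $\sup_y|h_{1,t}(y)-y|\le C|t|$, such that the following holds. For every $n$ and every procedure $\wh G$,
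\[
\max_{t=\pm cn^{-1/6}}P_t^{\otimes n}\{\cE(\wh G)\ge c'n^{-1/3}\}\ge1/4 .
\]
\end{theorem}

\noindent{\bf Remark 1.} These models have moments of all orders and any prescribed fixed separation. Their discriminant vectors are $2$-sparse when $\Sigma_{12}$ is the only nonzero correlation. The procedure may depend on $P_0$, so it has an initialization with error $O(n^{-1/6})$. Consequently, the conclusion of Theorem~3.1 of \citet{zhang2026} cannot hold uniformly over any class containing these models, for CESME or for any other method. We see nothing in the main text of that paper that excludes them. Its separation threshold does, however, involve constants defined in a supplement that we have not examined.

\medskip
One may hope to weaken Condition~\ref{c2} by letting many small correlations add up. This brings in a polynomial dependence on $p$.

\begin{theorem}\label{thm:dense}
Define $\Theta'$ as $\Theta$, with $\max_{k\ne j}|\Sigma_{jk}|$ replaced by $(\sum_{k\ne j}\Sigma_{jk}^2)^{1/2}$. There is an absolute constant $p_0$ such that, for all $p\ge p_0$, $s\ge1$ and $n\ge1$,
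\[
\inf_{\wh G}\sup_{\theta\in\Theta',\,h}\E\,\cE(\wh G)\ge c\min\{1,p/n^2\}.
\]
\end{theorem}

\section{Conclusions and Discussions}\label{sec:disc}

For two clusters under Conditions~\ref{c1} and~\ref{c2}, unknown monotone transformations add a term of order $n^{-1/3}$ to the minimax excess risk. The hardest models lie near the sparsest ones. When one feature determines the posterior, moving the clusters along that feature is, to first order, the same as changing its scale. The affected neighborhood has radius of order $n^{-1/6}$, so it shrinks very slowly.

Several questions remain. For $K\ge3$ we have proved only a lower bound, and we give no upper bound on $\Theta'$. Algorithm 1 uses $s$ and $L$ and searches over supports, so it establishes the statistical limit and is not a practical method. It would be useful to know whether an EM-type algorithm can reach this limit from a good initialization.

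\appendix

\section{The model with two features}\label{app:two}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. A dot denotes a directional derivative with respect to the parameters.

\begin{lemma}\label{lem:q}
Let $\lambda\in[1/L,1-1/L]$, $|d|\le L$, $q=q_{\lambda,d}$ and $w=\Phi^{-1}(u)$. Then $|q(u)-w|\le|d|$, the function $q\circ\Phi$ is $C$-Lipschitz, and
\[
|\partial_dq(u)|\le C\min\{1,|d|(1+|w|)\},\qquad|\partial_\lambda q(u)|\le C|d|\min\{1,|d|(1+|w|)\}.
\]
\end{lemma}

\begin{proof}
Put $F=F_{\lambda,d}$ and $y=q(u)$. The component means $\mu_0=-\lambda d$ and $\mu_1=(1-\lambda)d$ lie in $[-|d|,|d|]$, so $|y-w|\le|d|$. The Mills ratio bounds give $\phi(w)\le C(1+|w|)\min(u,1-u)$ and $\min(u,1-u)\le CF'(y)/(1+|y|)$. Hence $(q\circ\Phi)'(w)=\phi(w)/F'(y)\le C$.

For $x$ between $\mu_0$ and $\mu_1$, let $R(x)=\phi(y-x)/F'(y)$. Since $\phi(y-x)=\phi(y)e^{xy-x^2/2}$ and $e^{xy}\le\max_ke^{\mu_ky}$, we have $R(x)\le C$. The same formula gives $|R(x)-1|\le C|d|(1+|y|)$ when $|d|(1+|y|)\le1$. Differentiating $F(q(u))=u$ yields
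\[
\partial_dq=\lambda(1-\lambda)\{R(\mu_1)-R(\mu_0)\},\qquad\partial_\lambda q=\int_{\mu_0}^{\mu_1}\{R(x)-1\}\,dx,
\]
and the bounds follow. For later use, the first expression equals $\p(z=1\mid y)-\lambda$ in the univariate mixture.
\end{proof}

We use the following standard fact, referred to as (G). A mixture of two distinct Gaussians with common covariance determines its parameters up to relabeling \citep{yakowitz1968}, and the derivative of its density with respect to these parameters is injective. For the second assertion, a directional derivative has the form $R_0\phi_0+R_1\phi_1$, where the $\phi_k$ are the component densities and the $R_k$ are polynomials. As $\phi_1/\phi_0$ is not rational, this vanishes only if $R_0=R_1=0$. The weights, means and covariance then all have derivative zero.

Now let $p=2$, with parameter $\vt=(\lambda,d_1,d_2,r)$ in $\cV=(0,1)\times\R^2\times(-1,1)$, where $d=\delta$ and $r=\Sigma_{12}$. Let
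\[
\cV_0=\{\vt\in\cV:\ d\ne0,\ (r,d_1d_2)\ne(0,0)\}.
\]
Let $f_\vt$ be the density of $Y$ and $\cC_\vt$ its copula. The function $\cC_\vt(u)$ is jointly real analytic on $\cV\times(0,1)^2$. Therefore a linear relation among such copulas and their parameter derivatives holds on $(0,1)^2$ as soon as it holds on $Q$. Note that $\gamma_2=(d_2-rd_1)/(1-r^2)$, and put $\omega=(\Sigma^{-1})_{12}=-r/(1-r^2)$.

\begin{lemma}\label{lem:cusp}
Let $\vt\in\cV_0$.
\begin{enumerate}
\item[(a)] If $\wt\vt\in\cV$ and $\cC_{\wt\vt}=\cC_\vt$ on $Q$, then $\wt\vt=\vt$ up to relabeling.
\item[(b)] The derivative of $\vt\mapsto\cC_\vt|_Q$ is injective if $\gamma_1\gamma_2\ne0$. Its kernel is spanned by $\partial/\partial d_1$ if $\gamma_2=0$, and by $\partial/\partial d_2$ if $\gamma_1=0$.
\item[(c)] Suppose $\gamma_2=0$, so that $r\ne0$. Use the local coordinates $\alpha=(\lambda,d_2,r)$ and $t=d_1-d_2/r$. There is $c_\vt>0$ such that any two points near $\vt$ satisfy
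\[
\|\cC_{(\alpha,t)}-\cC_{(\wt\alpha,\wt t)}\|_Q\ge c_\vt\big(\|\alpha-\wt\alpha\|_2+|t^2-\wt t^{\,2}|+|t^3-\wt t^{\,3}|\big).
\]
The same holds with the two features interchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
The density $f_\vt$ is a constant times a Gaussian density times $1+e^{\eta}$, where $\eta=\eta_\vt$. With $\ell(x)=e^x/(1+e^x)^2$, it follows that
\[
H_\vt:=\partial_1\partial_2\log f_\vt=-\omega+\gamma_1\gamma_2\,\ell(\eta).
\]
For $\wt\vt\in\cV$, put $T_j=q_{\wt\lambda,\wt d_j}\circ F_{\lambda,d_j}$. The density with copula $\cC_{\wt\vt}$ and the margins of $f_\vt$ is $p_{\wt\vt}(y)=f_{\wt\vt}(T(y))T_1'(y_1)T_2'(y_2)$. It depends linearly on $\cC_{\wt\vt}$, and
\begin{equation}\label{M}
M_{\wt\vt}(y):=\partial_1\partial_2\log p_{\wt\vt}(y)=T_1'(y_1)T_2'(y_2)H_{\wt\vt}(T(y)).
\end{equation}

(a) Here $M_{\wt\vt}=H_\vt$. By Lemma~\ref{lem:q}, $T_j(y)-y$ is bounded, so the mean value theorem gives a sequence $y_2\to\infty$ along which $T_2'(y_2)\to1$. Taking this limit gives $\omega=\wt\omega\,T_1'(y_1)$. If $\omega\ne0$, then $T_1'$ is constant.

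If $\omega=0$, then $\wt\omega=0$ and $\gamma_1\gamma_2=d_1d_2\ne0$, so also $\wt\gamma_1\wt\gamma_2\ne0$. Relabel so that $\gamma_2,\wt\gamma_2>0$. Divide the identity $H_\vt=M_{\wt\vt}$ at $(y_1,y_2)$ by the same identity at $(0,y_2)$, and let $y_2\to\pm\infty$. This gives
\[
e^{\mp\gamma_1y_1}=\{T_1'(y_1)/T_1'(0)\}\,e^{\mp\wt\gamma_1\{T_1(y_1)-T_1(0)\}}.
\]
Multiplying the two equations shows again that $T_1'$ is constant.

Since $T_1(y)-y$ is bounded and both mixtures are centered, $T_1$ is the identity. By symmetry so is $T_2$. Thus $f_{\wt\vt}=f_\vt$, and (G) applies.

(b) Differentiate at $\wt\vt=\vt$ and put $v_j=\dot T_j$. By Lemma~\ref{lem:q}, $v_j$ is bounded, and $\E v_j(Y_j)=0$ because all the mixtures are centered. Also
\begin{equation}\label{pdot}
\dot p=\dot f+\partial_1(v_1f)+\partial_2(v_2f).
\end{equation}
For a direction in the kernel, $\dot p=0$. If moreover $v_1'$ and $v_2'$ are constant, then $v_1=v_2=0$, so $\dot f=0$, and the direction is zero by (G).

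Put $\beta=\gamma_1\gamma_2$. For a direction in the kernel, $\dot M=0$ reads
\begin{equation}\label{Mdot}
(v_1'+v_2')\{\beta\ell(\eta)-\omega\}-\dot\omega+\dot\beta\ell(\eta)+\beta\ell'(\eta)\{A_1(y_1)+A_2(y_2)\}=0,
\end{equation}
where $A_j(y_j)$ equals $\gamma_jv_j(y_j)+\dot\gamma_jy_j$ plus a constant.

Suppose $\beta\ne0$. Let $y_2\to\infty$ along a sequence with $v_2'(y_2)\to0$. This gives $\omega v_1'+\dot\omega=0$, so $v_1'$ is constant if $\omega\ne0$. If $\omega=0$, then $\dot\omega=0$. Divide \eqref{Mdot} by $\beta\ell(\eta)$, subtract the resulting identity at $(0,y_2)$, and let $y_2\to\pm\infty$. The ratio $\ell'(x)/\ell(x)=-\tanh(x/2)$ converges exponentially fast, while $A_2$ grows at most linearly. We obtain $v_1'(y_1)-v_1'(0)=\pm\{A_1(y_1)-A_1(0)\}$ with both signs, so $v_1'$ is again constant. By symmetry $v_2'$ is constant, and the kernel is trivial.

Suppose $\gamma_2=0$. Then $\gamma_1\ne0$ and $\omega\ne0$, and $\eta$ depends on $y_1$ only. In the direction $\partial/\partial d_1$ we have $v_2=0$, $v_1=\p(z=1\mid y_1)-\lambda$ and
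\[
\dot f=-\partial_1[\{\p(z=1\mid y)-\lambda\}f]=-\partial_1(v_1f).
\]
By \eqref{pdot}, this direction is in the kernel, and it has $\dot\gamma_2=\omega\ne0$. Subtracting a multiple of it from any other direction in the kernel, we may assume $\dot\gamma_2=0$. Then \eqref{Mdot} becomes $\omega(v_1'+v_2')+\dot\omega=0$. Both derivatives are therefore constant, and the direction is zero. The case $\gamma_1=0$ is symmetric.

(c) In these coordinates $\gamma_2=\omega t$. By (b), $\partial_t\cC=0$ at $t=0$ for every $\alpha$ near the base value $\alpha_0$. Thus
\[
\cC_{(\alpha,t)}=\cC_0(\alpha)+t^2\cC_2(\alpha)+t^3\cC_3(\alpha)+t^4\cC_4(\alpha,t),
\]
with smooth coefficients. We claim that the three partial derivatives of $\cC_0$, together with $\cC_2$ and $\cC_3$, are linearly independent at $\alpha_0$.

Suppose that $\dot\cC_0+b_2\cC_2+b_3\cC_3=0$ for some direction $\dot\alpha$. The same relation holds for the coefficients of $p_{\wt\vt}$. Since $p_{\wt\vt}$ has no linear term in $t$, dividing by $f_\vt$ gives the same relation for $\log p_{\wt\vt}$. Hence
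\begin{equation}\label{rel}
\dot M+b_2M_2+b_3M_3=0,
\end{equation}
where $M_k$ is the coefficient of $t^k$ in $M_{(\alpha_0,t)}$. Along $\dot\alpha$ the product $\gamma_1\gamma_2$ stays zero, so $\dot M=-\omega\{v_1'(y_1)+v_2'(y_2)\}-\dot\omega$ and $\partial_1\partial_2\dot M=0$. Along $t$ the map $T_2$ is the identity, and \eqref{M} becomes
\[
M_{(\alpha_0,t)}(y)=T_1'(y_1)\big[-\omega+\omega t\,\gamma_1(t)\,\ell\{\eta_t(y_1)+\omega ty_2\}\big],
\]
where $\eta_t(y_1)$ does not involve $y_2$ and $\eta_0=\eta$. So $M_2$ and $M_3$ are polynomials in $y_2$, with leading terms
\[
\omega^2\gamma_1\ell'(\eta)\,y_2\qquad\text{and}\qquad\tfrac12\omega^3\gamma_1\ell''(\eta)\,y_2^2 .
\]
Applying $\partial_1\partial_2^2$ to \eqref{rel} gives $b_3=0$. Applying $\partial_1\partial_2$ then gives $b_2=0$, and (b) gives $\dot\alpha=0$. This proves the claim.

Let $S$ denote the sum in parentheses in (c). Since $|t^3-\wt t^{\,3}|\ge\frac34|t-\wt t|\max(t^2,\wt t^{\,2})$, the increment of $t^4\cC_4$ is $o(S)$ as both points tend to $\vt$. Therefore
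\[
\cC_{(\alpha,t)}-\cC_{(\wt\alpha,\wt t)}=\nabla\cC_0(\alpha_0)^\top(\alpha-\wt\alpha)+(t^2-\wt t^{\,2})\cC_2(\alpha_0)+(t^3-\wt t^{\,3})\cC_3(\alpha_0)+o(S),
\]
and the inequality follows from the linear independence.
\end{proof}

We also need a version in which the second feature is observed on its latent scale. For $\sigma>0$, put
\[
\Psi_{\vt,\sigma}(x,\nu)=\E_\vt\{\I(U_1\le x)e^{\mathrm i\nu\sigma Y_2}\},\qquad x\in[1/4,3/4]\cup\{1\},\quad|\nu|\le1.
\]

\begin{lemma}\label{lem:unif}
Let $\vt$ range over a compact subset of $\cV_0$, $\wt\vt$ over a compact subset of $\cV$, and $\sigma,\wt\sigma$ over a compact subset of $(0,\infty)$. Put $N=\|q_{\lambda,d_1}-q_{\wt\lambda,\wt d_1}\|_\infty$. With constants depending on these sets,
\begin{equation}\label{third}
N\le C\|\cC_\vt-\cC_{\wt\vt}\|_Q^{1/3}.
\end{equation}
If $\gamma_2\ne0$ throughout the first set, then
\begin{equation}\label{lip}
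N\le C\|\cC_\vt-\cC_{\wt\vt}\|_Q\qquad\text{and}\qquad N\le C\|\Psi_{\vt,\sigma}-\Psi_{\wt\vt,\wt\sigma}\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
The function $\Psi$ is analytic in the parameters and in $(x,\nu)\in(0,1)\times\R$. It therefore determines the law of $(U_1,\sigma Y_2)$, and by Lemma~\ref{lem:cusp}(a) it determines $(\vt,\sigma)$ up to relabeling.

Suppose that one of the inequalities fails along a sequence. As $N$ is bounded, the norm on its right side tends to zero. Pass to a convergent subsequence. The two limits then agree after a relabeling, which changes none of $N$, $\cC$ and $\Psi$. It thus suffices to treat pairs near a single point of the first set, where $N\le C(|\lambda-\wt\lambda|+|d_1-\wt d_1|)$ by Lemma~\ref{lem:q}.

If $\gamma_1\gamma_2\ne0$ at that point, the copula map has injective derivative and is locally bi-Lipschitz. If $\gamma_1=0$, we use Lemma~\ref{lem:cusp}(c) with the features interchanged; then $\lambda$ and $d_1$ are coordinates of $\alpha$. In both cases $N\le C\|\cC_\vt-\cC_{\wt\vt}\|_Q$. If $\gamma_2=0$, Lemma~\ref{lem:cusp}(c) and $|t^3-\wt t^{\,3}|\ge|t-\wt t|^3/4$ give \eqref{third}.

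It remains to show that $\Psi$ has injective derivative when $\gamma_2\ne0$. If $\dot\Psi=0$, then both the joint distribution function of $(U_1,\sigma Y_2)$ and that of $\sigma Y_2$ have derivative zero. Hence $\dot\cC=0$. If $\gamma_1\ne0$, this gives $\dot\vt=0$, and the variance of $\sigma Y_2$ then gives $\dot\sigma=0$. If $\gamma_1=0$, only $\dot d_2$ and $\dot\sigma$ can be nonzero. In that case $d_2\ne0$, and (G) applied to $\sigma Y_2$ shows that both vanish.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

Condition~\ref{c1} implies $L^{-2}\le\|\gamma\|_2\le L^2$ and $\Delta\le C$. For $\theta,\wt\theta\in\Theta$, labeled as in the definition of $\Delta=\Delta(\theta,\wt\theta)$, it also implies
\begin{equation}\label{gam}
\|\wt\gamma-\gamma\|_2\le C\Delta .
\end{equation}
Indeed, $b=\wt\gamma-\gamma$ and $\gamma$ are supported on a common set of size at most $2s$, so that $b^\top\wt\Sigma b=b^\top(\wt\delta-\delta)+b^\top(\Sigma-\wt\Sigma)\gamma\le C\Delta\|b\|_2$.

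\subsection{Stability with dimension-free constants}

\begin{lemma}\label{lem:gauss}
For $\theta,\wt\theta\in\Theta$, let $D_0$ be the supremum of $|\E_\theta e^{\mathrm ia^\top Y}-\E_{\wt\theta}e^{\mathrm ia^\top Y}|$ over $\|a\|_0\le3s$ and $\|a\|_2\le1$. Then $\Delta(\theta,\wt\theta)\le CD_0$.
\end{lemma}

\begin{proof}
We may assume that $D_0$ is small. Consider the directions $b=\gamma/(2\|\gamma\|_2)+a/(4L^4)$ with $\|a\|_0\le2s$ and $\|a\|_2\le1$. They are $3s$-sparse, and they satisfy $1/4\le\|b\|_2\le1$ and $b^\top\delta\ge1/(4L^3)$. Thus $b^\top Y$ is a univariate mixture with separated components and parameters in a fixed compact set. Its characteristic function is entire, so its values on $[-1,1]$ determine it. By (G) and the compactness argument of Lemma~\ref{lem:unif},
\[
|\lambda-\wt\lambda|+|b^\top(\delta-\wt\delta)|+|b^\top(\Sigma-\wt\Sigma)b|\le CD_0
\]
for one labeling of $\wt\theta$. For small $D_0$ this forces $b^\top\wt\delta\ne0$, and the labeling is the one with $b^\top\wt\delta>0$. The set of directions $b$ is connected, so one labeling serves for all of them. First and second differences over $a$, $0$ and $-a$ give the claim.
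\end{proof}

For $0<\tau\le\tau_0:=1/(4L^3)$, define
\[
\cP_\tau(\theta)=\{(j,k):\ j\ne k,\ \|\gamma_{-j}\|_2<\tau,\ |\Sigma_{jk}|\ge1/(2L)\}.
\]
For a pair in this set,
\begin{equation}\label{big}
|\delta_j|\ge|\gamma_j|-L\tau\ge L^{-2}-(1+L)\tau\ge1/(2L^2).
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\theta,\wt\theta\in\Theta$, $0<\tau\le\tau_0$ and $D=\sup_{f\in\cF}|\E_\theta f(U)-\E_{\wt\theta}f(U)|$. Then
\[
\Delta(\theta,\wt\theta)\le C_\tau D+C\max_{(j,k)\in\cP_\tau(\theta)\cup\cP_\tau(\wt\theta)}\|\cC^\theta_{jk}-\cC^{\wt\theta}_{jk}\|_Q^{1/3}.
\]
In particular, $\Delta(\theta,\wt\theta)\le CD^{1/3}$.
\end{lemma}

\begin{proof}
Label $\wt\theta$ as in $\Delta=\Delta(\theta,\wt\theta)$. Write $q_j=q_{\lambda,\delta_j}$, $\wt q_j=q_{\wt\lambda,\wt\delta_j}$ and $N_j=\|q_j-\wt q_j\|_\infty$. Put $m_j=\max(|\delta_j|,|\wt\delta_j|)$ and $B(x)=\{j:m_j>x\}$, so that $\|m\|_2^2\le2L^2$ and $|B(x)|\le2L^2/x^2$.

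Lemma~\ref{lem:q} gives $\int_0^1|q_k-\wt q_k|\le Cm_k(|\delta_k-\wt\delta_k|+m_k|\lambda-\wt\lambda|)$. By the Cauchy--Schwarz inequality, whenever $\|a\|_0\le3s$ and $\|a\|_2\le1$,
\begin{equation}\label{small}
\sum_{k\notin B(x)}|a_k|\int_0^1|q_k-\wt q_k|\le C_0x\Delta,
\end{equation}
where $C_0$ depends only on $L$.

\emph{Step 1: reduction to strong features.} Use the test function $\exp\{\mathrm i\sum_ka_kq_k(u_k)\}$, and then replace $q_k$ by $\wt q_k$ in the expectation under $\wt\theta$. This gives $D_0\le D+\sum_{j\in B(x)}N_j+C_0x\Delta$. By Lemma~\ref{lem:gauss}, the last term can be absorbed if $x$ is a small constant $x_1=x_1(L)$. Hence, for some $C_1=C_1(L)$,
\begin{equation}\label{red}
\Delta\le C_1\Big(D+\max_{j\in B(x_1)}N_j\Big).
\end{equation}
Fix $j\in B(x_1)$. By symmetry between $\theta$ and $\wt\theta$, we may assume $|\delta_j|>x_1$.

\emph{Step 2: the case $\|\gamma_{-j}\|_2<\tau$.} Condition~\ref{c2} provides $k$ with $(j,k)\in\cP_\tau(\theta)$. The parameter of $(Y_j,Y_k)$ lies in a compact subset of $\cV_0$ that depends only on $L$. By \eqref{third}, $N_j\le C\|\cC^\theta_{jk}-\cC^{\wt\theta}_{jk}\|_Q^{1/3}$.

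\emph{Step 3: the case $\|\gamma_{-j}\|_2\ge\tau$.} Put $\zeta=\delta-\delta_j\Sigma e_j$, so that $\zeta_j=0$ and $\|\zeta\|_2\le C$. We have
\[
\gamma^\top\zeta=\Var(\gamma^\top\xi\mid\xi_j)\ge\|\gamma_{-j}\|_2^2/L .
\]
Thus $a^0=\gamma_{-j}/\|\gamma_{-j}\|_2$ satisfies $(a^0)^\top\zeta\ge\tau/L$.

Consider any $a$ with $a_j=0$, $\|a\|_2\le1$ and $|a^\top\zeta|\ge x>0$, and let $\sigma^2=a^\top\Sigma a$. The pair $(Y_j,a^\top Y/\sigma)$ follows the bivariate model with
\[
d_1=\delta_j,\quad|d_2|\le C,\quad d_2-rd_1=a^\top\zeta/\sigma,\quad1-r^2\ge L^{-2},\quad cx\le\sigma\le C.
\]
Its parameter therefore lies in a compact subset of $\cV_0$ on which $\gamma_2\ne0$. Under $\wt\theta$, the same $a$ gives a parameter in a compact subset of $\cV\times(0,\infty)$. So \eqref{lip} applies to $N_j$, with a constant $C(x)$ that depends only on $x$ and $L$.

Let $C_2=C(\tau/(2L))$ and $x_2=1/(2C_0C_1C_2)$. Let $a$ be $a^0$ with the coordinates in $B(x_2)$ set to zero. There are two possibilities.

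If $a^\top\zeta\ge\tau/(2L)$, use the test functions $\I(u_j\le x)\exp\{\mathrm i\nu\sum_ka_kq_k(u_k)\}$. By \eqref{small}, the two functions $\Psi$ differ by at most $D+C_0x_2\Delta$. The second inequality in \eqref{lip} gives $N_j\le C_2D+\Delta/(2C_1)$.

Otherwise $\sum_{k\in B(x_2)}|a_k^0\zeta_k|\ge\tau/(2L)$, so some $k\ne j$ has $|\zeta_k|\ge\tau x_2^2/(4L^3)$. Apply the first inequality in \eqref{lip} with $e_k$ in place of $a$. Since $\|\cC^\theta_{jk}-\cC^{\wt\theta}_{jk}\|_Q\le D$, this gives $N_j\le C_\tau D$.

Substituting Steps 2 and 3 into \eqref{red} and absorbing $\Delta/2$ proves the main inequality. The last assertion follows by taking $\tau=\tau_0$ and using $D\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

In the rest of this appendix we write $n$ for $n_0$, which affects only the constants.

We first bound the error of the normal scores. In a sample of size $n$, let
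\[
V_j^2=n^{-1}\sum\nolimits_i\{\Phi^{-1}(U_{ij})-\Phi^{-1}(\wh U_{ij})\}^2 .
\]
The function $\Phi^{-1}(u)$ is Lipschitz in $\log\{u/(1-u)\}$. The logit of the $i$th uniform order statistic is distributed as $\log\Gamma_i-\log\Gamma'_{n+1-i}$, for independent gamma variables with the indicated shapes. Since $\E\log^2(\Gamma_i/i)\le C/i$, summing over $i$ gives
\begin{equation}\label{V}
\E V_j^2\le C\log(n)/n .
\end{equation}

Next we show that $\p(\theta\in\wh\Theta)\ge1-1/n$. Let $\kappa_j$ be the Kolmogorov distance between the empirical law of $(U_{ij})_i$ and the uniform law. The variable $V_j$ is an $n^{-1/2}$-Lipschitz function of the standard normal vector $(\Phi^{-1}(U_{ij}))_i$. By Gaussian concentration, the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, with probability at least $1-1/(2n)$,
\[
\max_j(V_j+\kappa_j)\le C\sqrt{\log(np)/n},\qquad\max_{i,j}|\Phi^{-1}(U_{ij})|\le C\sqrt{\log(np)} .
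\]
The sets $\{i:\wh U_{ij}\le x\}$ and $\{i:U_{ij}\le x\}$ are nested, and their sizes differ by at most $n\kappa_j+1$. By Lemma~\ref{lem:q}, replacing $\wh U_i$ by $U_i$ therefore changes the average of any $f\in\cF$ by at most $2\max_j(\kappa_j+1/n)+C\sqrt s\max_jV_j\le C\ve$.

Now round $x$ and $x'$ to multiples of $1/n$, and round the at most $6s+1$ active entries of $(a,\lambda,d)$ to a grid of mesh $(np)^{-3}$. On the same event, and by Lemma~\ref{lem:q}, this changes averages and expectations by at most $C\ve$. There remain at most $(np)^{Cs}$ functions, each bounded by one. Hoeffding's inequality and a union bound give $\p(\theta\in\wh\Theta)\ge1-1/n$ for large $A$.

Since $\Delta\le C$, we may restrict attention to the event $\theta\in\wh\Theta$ and assume that $\ve$ is small. Any two points of $\wh\Theta$ have $D\le2A\ve$, and hence $\Delta\le C\ve^{1/3}$ by Lemma~\ref{lem:stab}. In view of \eqref{big}, $\cP_{\tau_0}(\theta')\subset\wh\cP$ for every $\theta'\in\wh\Theta$. Moreover $|\wh\cP|\le C$, because $\check\delta$ and the columns of $\check\Sigma$ have Euclidean norm at most $L$.

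Let $Z=\max_{(j,k)\in\wh\cP}\|\wh\cC_{jk}-\cC^\theta_{jk}\|_Q$. The set $\wh\cP$ is independent of the second part of the sample. For a fixed pair, the error is at most $\kappa_j+\kappa_k+2/n$ plus the uniform error of the bivariate empirical distribution function of $(U_{ij},U_{ik})$, all computed in the second part. Each of these has second moment $O(1/n)$ \citep{kiefer1961}, so $\E Z^2\le C/n$. By the definition of $\wh\theta$, $\|\cC^{\wh\theta}_{jk}-\cC^\theta_{jk}\|_Q\le2Z$ on $\wh\cP$. Lemma~\ref{lem:stab} now gives
\[
\Delta(\theta,\wh\theta)\le C(\ve+Z^{1/3}),
\]
and $\E Z^{2/3}\le Cn^{-1/3}$ proves the first bound.

Suppose that $\min_j\|\gamma_{-j}\|_2\ge\tau$. We may assume that $\ve$ is small in terms of $\tau$. Then \eqref{gam} and $\Delta\le C\ve^{1/3}$ give $\min_j\|\wh\gamma_{-j}\|_2\ge\tau/2$. At level $\min(\tau/2,\tau_0)$ both sets of pairs in Lemma~\ref{lem:stab} are empty, so $\Delta\le C_\tau\ve$. \qed

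\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}

Label $\wh\theta$ as in $\Delta=\Delta(\theta,\wh\theta)$. For a new observation, put $\eta=\eta_\theta(Y)$ and $\wh\eta=\eta_{\wh\theta}(\wh g(X))$. Since $|2\p(z=1\mid Y)-1|\le|\eta|$, the excess risk is at most the expectation of $|\eta|\,\I(|\eta|\le|\wh\eta-\eta|)$ over the new observation.

Write $\wh q_j=q_{\wh\lambda,\wh\delta_j}$ and $r_j=\wh q_j(\wh u_j(X_j))-\wh q_j(U_j)$. Then
\[
\wh\eta-\eta=\{\eta_{\wh\theta}(Y)-\eta_\theta(Y)\}+\sum\nolimits_j\wh\gamma_j\{\wh q_j(U_j)-Y_j\}+\sum\nolimits_j\wh\gamma_jr_j .
\]
By \eqref{eta} and \eqref{gam}, the first term differs from $(\wh\gamma-\gamma)^\top\xi$ by at most $C\Delta$. By Lemma~\ref{lem:q},
\[
|\wh q_j(U_j)-Y_j|\le C\{|\wh\delta_j-\delta_j|+(|\delta_j|+|\wh\delta_j|)|\wh\lambda-\lambda|\},
\]
so the second term is at most $C\Delta$ in absolute value.

Let $\E'$ denote expectation given the sample and the new label $z$. Under $\E'$, $\eta$ is Gaussian with bounded mean and bounded density. Regression on $\eta$ gives $|(\wh\gamma-\gamma)^\top\xi|\le C\Delta(1+|\eta|)+|\xi'|$, where $\xi'$ is independent of $\eta$ and $\E'\xi'^2\le C\Delta^2$. Write the third term as $\mu+R$, where $\mu$ is its mean under $\E'$, and let $J=\sum_j\wh\gamma_j^2\,\E'r_j^2$. Then
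\[
\mu^2\le sJ,\qquad\E'R^2\le LJ .
\]
The first bound is the Cauchy--Schwarz inequality. For the second, $r_j$ is a function of $\xi_j$. Expand it in Hermite polynomials, and use that every Hadamard power of the correlation matrix $\Sigma$ has operator norm at most $L$.

By Lemma~\ref{lem:q}, $|r_j|\le C|\Phi^{-1}(\wh u_j(X_j))-\Phi^{-1}(U_j)|$, and the right side is independent of $\wh\theta$. Here $\wh u_j(X_j)$ is the normalized rank of the new observation in a sample of size $n+1$. Exchangeability and \eqref{V} therefore give $\E J\le C\log(n)/n$.

We may assume $C\Delta\le1/2$, since otherwise the excess risk is trivially $O(\Delta^2)$. Then $|\eta|\le|\wh\eta-\eta|$ implies
\[
|\eta|\le4(C\Delta+|\xi'|+|\mu|)\qquad\text{or}\qquad|\eta|\le4|R| .
\]
By independence and the bounded density, the first event contributes at most $C(\Delta^2+sJ)$. For every $x>0$, the second contributes at most $Cx^2+16\E'R^2/x$, and the best $x$ gives $CJ^{2/3}$. Thus
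\[
\E\,\cE(\wh G)\le C\{\E\Delta^2+s\log(n)/n+(\log(n)/n)^{2/3}\}.
\]
If $s\le\sqrt n$, then $s\log(n)/n\le Cn^{-1/3}$, and otherwise $\log n\le2\log p$. The general upper bound now follows from Theorem~\ref{thm:est}.

If $\min_j\|\gamma_{-j}\|_2\ge\tau$, then for each $j$ the conditional density of $\eta$ given $(z,\xi_j)$ is at most $C_\tau$. Using $R^2\le s\sum_j\wh\gamma_j^2(r_j-\E'r_j)^2$, the second event contributes at most
\[
n^{-1}+16\,\E'\{R^2/\max(|\eta|,n^{-1})\}\le n^{-1}+C_\tau sJ\log n .
\]
The second part of Theorem~\ref{thm:est} gives the last assertion. \qed

\medskip
If $h$ is known, one can fit the empirical characteristic function of $Y$ over the directions of Lemma~\ref{lem:gauss}. That lemma and the same net argument give $\E\Delta^2\le C\ve^2$. Only the first term of $\wh\eta-\eta$ is then present, so the excess risk is at most $C\ve^2$, as stated after Theorem~\ref{thm:main}.

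\section{Proofs of the lower bounds}\label{app:lower}

We use the standard reduction to testing \citep[Chapter 2]{tsybakov2009}. Suppose that two families of models are such that, for every rule and every choice of one model from each family, the two excess risks sum to at least $2\rho$. Suppose also that, under some priors on the families, the laws of the sample are within $1/2$ in total variation. Then every procedure has excess risk at least $\rho$ with probability at least $1/4$ under one of the models.

\subsection{Proof of Theorem~\ref{thm:local}}

Constants in this proof depend on the fixed quantities of the theorem. Let $f_t$ be the density of $Y$ and $F_t$ the distribution function of $Y_1$. Put $T_t=F_t^{-1}\circ F_0$ and $h_{1,t}=T_t^{-1}$. The observed density is
\[
p_t(x)=f_t(T_t(x_1),x_2,\dots,x_p)\,T_t'(x_1).
\]
Let $v_t(y)=\E_t(m_z\mid Y_1=y)$. Since $\partial_tF_t=-v_tF_t'$, we have
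\[
\partial_tT_t=v_t(T_t),\qquad\partial_t\log T_t'=v_t'(T_t).
\]
As $v_t$ is bounded, both $T_t$ and $h_{1,t}$ are uniformly within $C|t|$ of the identity.

\emph{Distance between the laws.} At $t=0$ the posterior of $z$ is proportional to $\lambda_k\exp(m_ky_1-m_k^2/2)$, which depends on $y_1$ only. Hence, at $t=0$,
\[
\partial_tf_t=-\partial_1\{\E_0(m_z\mid Y=y)f_0\}=-\partial_1(v_0f_0),\qquad\partial_tp_t=\partial_tf_t+\partial_1(v_0f_0)=0 .
\]
The function $v_t(y)$ is a softmax average, and $\log f_t(y)$ is a log-sum-exp, of polynomials in $(t,y)$. All their partial derivatives therefore grow at most polynomially in $y$, uniformly in $|t|\le1/2$. It follows that $|\partial_t^k\log p_t(x)|\le C(1+\|x\|_2)^C$ for $k=1,2,3$. The moments of $p_t$ are uniformly bounded, so $\|\partial_t^3\sqrt{p_t}\|_{L^2}\le C$.

In the Taylor expansion of $\sqrt{p_t}-\sqrt{p_{-t}}$, the linear term vanishes and the quadratic terms cancel. Thus
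\[
\|\sqrt{p_t}-\sqrt{p_{-t}}\|_{L^2}\le C|t|^3 .
\]
For $t=cn^{-1/6}$ with small $c$, the two laws of the sample are within $1/2$ in total variation.

\emph{Distance between the rules.} Let $\gamma_t=e_1+t\Sigma^{-1}e_1$. The log odds of cluster $K$ against cluster $l<K$ are $(m_K-m_l)(\gamma_t^\top y-b_{t,l})$, where $b_{t,l}$ is smooth in $t$. Put $b_t=\max_lb_{t,l}$ and
\[
S_t(x)=\gamma_t^\top(T_t(x_1),x_2,\dots,x_p)^\top-b_t .
\]
For $0<a\le1$, any label other than $K$ has conditional excess error at least $ca$ where $S_t\ge a$. The label $K$ has conditional excess error at least $ca$ where $S_t\le-a$.

Let $x'=(x_2,\dots,x_p)$, and let $w$ consist of the last $p-1$ entries of $\Sigma^{-1}e_1$. Then $w\ne0$ because $\Sigma e_1\ne e_1$. For $|x_1-b_0|\le1$,
\[
|S_t(x)-(x_1-b_0)-t\,w^\top x'|\le C_*|t|,
\]
with $C_*$ independent of $x'$. Fix a ball $B$ on which $w^\top x'\ge C_*+2$. For small $t>0$, we have $S_t\ge t$ and $S_{-t}\le-t$ on the strip $\{|x_1-b_0|\le t,\ x'\in B\}$. The strip has volume of order $t$, and $p_t$ and $p_{-t}$ are bounded below on it.

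Let $G$ be any rule, with optimal permutations $\Pi_+$ and $\Pi_-$ under $P_t$ and $P_{-t}$. If $\Pi_+^{-1}(K)=\Pi_-^{-1}(K)$, then at every point of the strip one of the two models incurs a conditional excess error of at least $ct$. The two excess risks then sum to at least $ct^2$. Otherwise $\Pi_+G$ and $\Pi_-G$ are never both equal to $K$. For small $t$ there is a fixed ball on which $S_t$ and $S_{-t}$ both exceed one, so the sum is at least $c$. The reduction to testing completes the proof. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

Take $\lambda=1/2$, $\Sigma_{12}=1/2$, and all other correlations zero. Since $L\ge4$, every $s$-sparse $\gamma$ within a small absolute distance of $e_1$ gives a parameter in $\Theta$.

Apply Theorem~\ref{thm:local} with $K=2$ and $m_2=-m_1=1/2$. The vectors $\gamma_t$ are $2$-sparse. Features $3,\dots,p$ are independent noise with the same law in both models, so they can be integrated out of the argument, and the constants do not depend on $p$. This gives the lower bound $cn^{-1/3}$.

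For the other term we use the usual Fano argument, as in \citet{cai2019}. We may assume that $s\log(ep/s)$ exceeds a large constant, since otherwise the first bound dominates. The sparse Varshamov--Gilbert bound provides at least $\exp\{cs\log(ep/s)\}$ unit vectors $v$ that are $(s-1)$-sparse, vanish in the first coordinate, and are at mutual distance at least $c$. Take $h$ to be the identity and $\gamma=e_1+\rho v$, where $\rho^2=c_1\min\{1,s\log(ep/s)/n\}$. Even with the labels observed, the Kullback--Leibler divergence between two samples is at most $Cn\rho^2$.

Let $\phi_\Sigma$ be the density of $\xi$. Disagreeing with the Bayes rule at $y$ adds
\[
e^{-\gamma^\top\delta/8}\sinh(|\gamma^\top y|/2)\,\phi_\Sigma(y)\ge c|\gamma^\top y|\,\phi_\Sigma(y)
\]
to the integrand of the risk. For two of our vectors $\gamma$ and $\gamma'$, the excess risks of any rule therefore sum to at least
\[
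c\min_{\pm}\E\big[\min(|\gamma^\top\xi|,|\gamma'^\top\xi|)\,\I\{\pm(\gamma^\top\xi)(\gamma'^\top\xi)<0\}\big].
\]
The lines through $\Sigma^{1/2}\gamma$ and $\Sigma^{1/2}\gamma'$ meet at an angle of at least $c\rho$. Integrating over the middle third of the wedge of disagreement shows that the last display is at least $c\rho^2$. For small $c_1$, Fano's inequality gives the lower bound $c\rho^2$. \qed

\subsection{Proof of Theorem~\ref{thm:dense}}

Let $Y_1=z-\lambda+\xi_1$ and $X_1=U_1=F_{\lambda,1}(Y_1)$. For $k\ge2$, let $X_k=b_kY_1+\epsilon_k$ with independent standard normal $\epsilon_k$, and let $Y_k=X_k/(1+b_k^2)^{1/2}$. This is model \eqref{model} with $\gamma=e_1$. If $0.4\le\|b\|_2\le0.6$, the eigenvalues of $\Sigma$ lie in $[0.4,2]$, $1\le\|\delta\|_2\le2$, and $(\sum_{k\ge2}\Sigma_{1k}^2)^{1/2}\ge1/3$. The parameter then belongs to $\Theta'$ for $\lambda=1/2\pm t$ with $0<t\le1/4$.

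Give $b$ the prior $\mathcal N(0,I/\{4(p-1)\})$. The first column of the data has the same law for both values of $\lambda$. Given this column, the others are independent with law
\[
\mathcal N\big(0,\ I_n+y_\lambda y_\lambda^\top/\{4(p-1)\}\big),\qquad y_\lambda=(q_{\lambda,1}(U_{i1}))_{i\le n}.
\]
If $\Sigma_1,\Sigma_2\succeq I$, the Kullback--Leibler divergence between $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ is at most $\|\Sigma_1-\Sigma_2\|_F^2/4$. Lemma~\ref{lem:q} gives $\|y_{1/2+t}-y_{1/2-t}\|_2^2\le Cnt^2$, and $\E\|y_\lambda\|_2^2\le Cn$. The divergence between the two laws of the sample is therefore at most $Cn^2t^2/p$.

For $t=c\min\{1,\sqrt p/n\}$ with small $c$, the total variation distance is at most $1/4$. For $p\ge p_0$, the event $0.4\le\|b\|_2\le0.6$ has prior probability at least $7/8$. After conditioning on it, the distance is at most $1/2$.

The log odds at $X_1=u$ are $q_{\lambda,1}(u)-1/2+\lambda+\log\{\lambda/(1-\lambda)\}$. This function vanishes at $u=\lambda=1/2$. By the formula for $\partial_\lambda q$ in the proof of Lemma~\ref{lem:q}, its derivative in $\lambda$ there exceeds $4$. So for $|u-1/2|\le ct$, the two log odds have opposite signs and absolute values at least $ct$.

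Given $X_1=u$ in a fixed compact subinterval of $(0,1)$, the other features are Gaussian with identity covariance and a mean of bounded norm. Their conditional laws under any two of our models thus overlap by at least a constant. Hence the two excess risks of any rule sum to at least $ct^2$ if the two optimal permutations agree. If they differ, the interval $0.8\le u\le0.9$, on which both log odds are bounded below by a positive constant, contributes at least $c$. The reduction to testing gives the theorem. \qed

\end{document}
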